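\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Controlled Sequential Monte Carlo in Nearly Quadratic Time\\ for Log-Concave Models of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controlled sequential Monte Carlo learns a twisting policy, usually log-quadratic, to reduce the error of a particle filter. We study models whose path density is a product of $T$ log-concave factors, each linking two consecutive states in $\R^d$, and we make no mixing assumption. Every such model has a log-quadratic policy under which $(C_0\log(2T/\varepsilon))^{2d}\,T/\varepsilon^2$ particles estimate the normalizing constant with mean relative error $\varepsilon$, where $C_0$ is universal. The usual least squares iteration need not find such a policy: on some scalar models, with exact projections, it stalls at one that needs exponentially many particles. We give a multilevel algorithm that learns an adequate mixture of log-quadratic policies. It requires the model to be close in total variation to one with $\Lambda$-Lipschitz convex potentials on a known cube. For fixed $d$, learning takes $T^2\,\mathrm{polylog}(T\Lambda)$ real arithmetic operations. Each unbiased estimate or approximate draw then takes $T^2\varepsilon^{-2}\,\mathrm{polylog}(T/\varepsilon)$. No algorithm based on evaluating the factors can have an exponent of $T$ below $2-2/(d+2)$. We apply the results to state space models and to volumes of banded polytopes.
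\end{abstract}

\noindent{\small\textbf{Keywords}: State space models, normalizing constants, twisting, log-concavity, approximate dynamic programming, volume computation.}

\section{Introduction}

Sequential Monte Carlo (SMC) estimates the likelihood of a state space model of length $T$ with $O(T)$ particles, provided that the model forgets its past and the observations are well behaved \cite{CDG,Whiteley}. The constants in such results deteriorate when the state noise is small or the data are atypical. Twisting is designed for these cases. One multiplies each transition by a function that anticipates future observations, and learns this sequence of functions, called a policy, from preliminary runs. The idea goes back to efficient importance sampling \cite{RZ,SK}. It was developed into the iterated auxiliary particle filter \cite{GJL} and the controlled SMC method of Heng, Bishop, Deligiannidis and Doucet \cite{HBDD}.

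Large gains are reported in \cite{HBDD} with log-quadratic policies. That choice is motivated in part by the observation that log-concave models have log-concave optimal policies. The accompanying theory is conditional: it bounds the policy error by regression errors, and it proves convergence of the iteration under a contraction assumption. Failures of the iteration have since been observed numerically \cite{PCDK}. Recent non-asymptotic analyses show that SMC is efficient once an accurate policy is supplied \cite{Golowich,ZhuLu}. This leaves two questions. Does a simple class contain a good policy? Can one be found from a cold start, at a cost comparable to that of using it?

We answer both questions for log-concave models of fixed state dimension $d$.

Firstly, Theorem \ref{thm:exist} shows that every log-concave model has a log-quadratic policy for which nearly $T$ particles suffice. The bound depends only on $d$, $T$ and the accuracy. It involves no mixing rate, smoothness constant or property of the data. The policy need not resemble the optimal one. Its linear part separates the past from the future in the sense of convex duality, and its quadratic part is a wide Gaussian envelope.

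Secondly, Proposition \ref{prop:adp} shows that least squares policy learning can miss all such policies. On a family of scalar log-concave models, the iteration of \cite{HBDD} with exact projections never leaves its initial policy, and that policy needs exponentially many particles.

Thirdly, our main result, Theorem \ref{thm:main}, gives a different learning algorithm that takes $T^2$ operations up to logarithms. It needs a bounding cube and a Lipschitz approximation of the log-density, whose Lipschitz constant enters only logarithmically. The algorithm learns policies on short blocks, reconciles neighbouring blocks by a convex dual descent, and merges them. Theorem \ref{thm:lower} shows that no exponent smaller than $2$ is possible for all $d$.

The closest guarantee for state space models that we know of is due to Chan \cite{Chan}. It gives exact draws at cost $O(T^2)$ by piecewise linear twisting, for scalar states with Gaussian dynamics, under curvature and tail conditions. One can also ignore the chain structure and use general log-concave integration in dimension $n=d(T+1)$. This takes $\widetilde O(n^{3.5}+n^3/\varepsilon^2)$ evaluations of the whole density \cite{KV}, and nearly cubic bounds are now available for convex bodies \cite{LPST}. Each evaluation involves $T$ factors, so these bounds are of order at least $T^4$. For linear programming, banded structure is known to give nearly linear time \cite{DLY}.

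Our results have the following limits. The constants and the powers of the logarithms grow quickly with $d$, and the algorithm is not tuned for practical use. We bound the mean absolute error and not the variance, which can be infinite under Gaussian proposals \cite{KSC}. For a given $d$, a gap remains between the exponents $2-2/(d+2)$ and $2$.

Section \ref{sec:models} introduces the models and twisted SMC. Section \ref{sec:quadratic} treats log-quadratic policies. The learning algorithm is developed in Section \ref{sec:csmc}, analysed in Section \ref{sec:analysis} and applied in Section \ref{sec:applications}. All proofs are in the appendices.

\section{Log-concave models and sequential Monte Carlo}\label{sec:models}

\subsection{Notation}

We write $[a:b]=\{a,\dots,b\}$ and $x_{a:b}=(x_a,\dots,x_b)$. The symbols $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. Total variation distance is $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. An \emph{operation} is a step of real arithmetic (including comparisons, square roots, $\exp$ and $\log$), a uniform or Gaussian draw, or an evaluation of one factor or potential.

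For a density with mean $\mu$ and covariance $\Sigma$, put $|z|_\Sigma=|\Sigma^{-1/2}z|$, and call a point $z$ \emph{central} if $|z-\mu|_\Sigma\le1/9$. We use three known facts about a random vector $X$ with log-concave density $p$ on $\R^k$.

\begin{itemize}
\item[\textbf{[F1]}] There is $c_*\in(0,1)$, depending only on $d$, such that for $k\le 2d$ we have $p\sqrt{\det\Sigma}\le1/c_*$ everywhere and $p\sqrt{\det\Sigma}\ge c_*$ at central points \cite[Theorem 5.14]{LV}. In particular $p\ge c_*^2\sup p$ at central points.
\item[\textbf{[F2]}] For $s\ge1$, $\Pr\{|X|>s(\E|X|^2)^{1/2}\}\le e^{1-s}$ \cite[Lemma 5.17]{LV}. Consequently, a centred log-concave real variable $\xi$ with variance $\sigma^2\le1/4$ satisfies $\log\E e^{\xi}\le C\sigma^2$.
\item[\textbf{[F3]}] $\sup p\,\sqrt{\det\Sigma}\le C_1^k$ for a universal constant $C_1$ \cite{KL,Fradelizi}.
\end{itemize}
The last fact is used only to make the constant in Theorem \ref{thm:exist} universal.

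\subsection{Log-concave chains}

\begin{defn}(Log-concave chain)
A \emph{chain} of length $T$ is a sequence $f=(f_t)_{t\in[1:T]}$ of log-concave functions $f_t:\R^d\times\R^d\to[0,\infty)$ such that
\[
Z=\int\prod_{t=1}^Tf_t(x_{t-1},x_t)\,\dd x_{0:T}\in(0,\infty).
\]
Its path law $\PP$ has density $Z^{-1}\prod_tf_t$.
\end{defn}

Set $\alpha_0=\beta_T=1$ and
\[
\alpha_t(y)=\int\alpha_{t-1}(x)f_t(x,y)\,\dd x,\qquad
\beta_{t-1}(x)=\int f_t(x,y)\beta_t(y)\,\dd y .
\]
These functions are log-concave by Pr\'ekopa's theorem. They are also finite. Indeed, a log-concave function that is infinite at one point is infinite on the interior of its support, and this would force $Z=\infty$. Under $\PP$, the pair $(X_{t-1},X_t)$ has the log-concave density
\[
p_t(x,y)=\alpha_{t-1}(x)f_t(x,y)\beta_t(y)/Z .
\]

A Feynman--Kac representation of the chain is a factorization $f_t=q_tG_t$. Here $q_1$ is a Gaussian density for $(X_0,X_1)$, and $q_2,\dots,q_T$ are affine Gaussian transition densities. The main example is a state space model with such dynamics and log-concave likelihoods $G_t(x,y)=g_t(y)$. In that case $Z$ is the marginal likelihood and $\PP$ is the smoothing distribution.

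\subsection{Twisted sequential Monte Carlo}

A policy is a sequence of positive functions $\psi_t(x,y)$. It enters the algorithm only through the kernels $K_t=q_t\psi_t$. We call it \emph{quadratic} if each $\log\psi_t$ is a polynomial of degree at most two. Write $\bar K_t(x)=\int K_t(x,y)\,\dd y$.

Algorithm \ref{alg:smc} is the twisted SMC method of \cite{HBDD} with multinomial resampling, written for unnormalized measures and with the first two states drawn together. We allow $K_t$ to depend on the $\sigma$-field $\mathcal F_{t-1}$ generated by the first $t-1$ steps.

\begin{algorithm}
\caption{Twisted sequential Monte Carlo}\label{alg:smc}
\textbf{Input:} number of particles $N$ and positive kernels $(K_t)_{t\in[1:T]}$.
\begin{enumerate}
\item Let $\gamma_0^N$ be Lebesgue measure on $\R^d$.
\item For $t\in[1:T]$: if $\gamma^N_{t-1}=0$ set $\gamma^N_t=0$, and otherwise
\begin{enumerate}
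\item compute $\zeta_t=\gamma_{t-1}^N(\bar K_t)$, which is required to be finite;
\item draw $N$ independent paths $X^n_{0:t}$ from $\zeta_t^{-1}\gamma_{t-1}^N(\dd x_{0:t-1})K_t(x_{t-1},x_t)\,\dd x_t$;
\item set $\gamma_t^N=N^{-1}\zeta_t\sum_{n=1}^N(f_t/K_t)(X_{t-1}^n,X_t^n)\,\delta_{X^n_{0:t}}$.
\end{enumerate}
\end{enumerate}
\textbf{Output:} $Z^N=\gamma_T^N(1)$ and a path drawn from $\gamma_T^N/Z^N$ (arbitrary if $Z^N=0$).
\end{algorithm}

For every choice of kernels and every $\varphi\ge0$,
\begin{equation}\label{eq:unbiased}
\E[\gamma_t^N(\varphi)\mid\mathcal F_{t-1}]=\int\gamma_{t-1}^N(\dd x_{0:t-1})f_t(x_{t-1},x_t)\varphi(x_{0:t})\,\dd x_t .
\end{equation}
Hence $Z^N$ is unbiased. The next bound is a variant of the coverage bounds in \cite{Golowich}. It allows adaptive kernels, and it needs only a one-sided inequality on a set of high probability.

\begin{prop}\label{prop:error}
Let $A_t\subset\R^{2d}$ satisfy $\sum_t\PP\{(X_{t-1},X_t)\notin A_t\}\le\varepsilon/4$. Suppose that
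\[
\frac{\zeta_t\,f_t(x,y)\beta_t(y)}{Z\,K_t(x,y)}\le H_t,\qquad(x,y)\in A_t,
\]
for $\mathcal F_{t-1}$-measurable variables $H_t\ge0$ with $\E H_t\le H$. If $N\ge8HT/\varepsilon^2$, then
\begin{equation}\label{eq:accuracy}
\E\big|\gamma_T^N(\varphi)/Z-\PP(\varphi)\big|\le\varepsilon\qquad\text{for every measurable $\varphi$ with values in }[0,1].
\end{equation}
Property \eqref{eq:accuracy} implies that $\E|Z^N/Z-1|\le\varepsilon$, and that the law of the output path is within $2\varepsilon$ of $\PP$ in total variation.
\end{prop}

\section{Quadratic policies}\label{sec:quadratic}

\subsection{Existence of a good policy}

The optimal kernel $K_t=f_t\beta_t$ may be discontinuous or have exponential tails, so it can be far from every Gaussian function. The following form of Fenchel duality shows that an adequate kernel is much easier to obtain.

\begin{lem}\label{lem:separation}
Let $u,v:\R^k\to[0,\infty)$ be log-concave, with $0<\int uv<\infty$. Then there is $\ell\in\R^k$ such that
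\[
\sup_z u(z)e^{\ell\cdot z}\;\sup_zv(z)e^{-\ell\cdot z}=\sup_zu(z)v(z).
\]
\end{lem}

For $\ell\in\R^d$ define
\[
a_t(\ell)=\sup_x\alpha_{t-1}(x)e^{\ell\cdot x},\qquad b_t(\ell)=\sup_{x,y}f_t(x,y)\beta_t(y)e^{-\ell\cdot x}.
\]
Apply the lemma with $u(x,y)=\alpha_{t-1}(x)$ and $v=f_t\beta_t$. The $y$-component of the resulting vector vanishes, since otherwise the first supremum would be infinite. We obtain a \emph{separating slope} $\ell_t^\circ\in\R^d$ with
\begin{equation}\label{eq:separating}
a_t(\ell_t^\circ)\,b_t(\ell_t^\circ)=Z\sup p_t .
\end{equation}
We take $K_t$ to be $e^{\ell_t^\circ\cdot x}$ times a Gaussian density somewhat wider than $p_t$.

\begin{thm}\label{thm:exist}
There is a universal constant $C_0$ with the following property. For every chain, every Feynman--Kac representation and every $\varepsilon\in(0,1)$, there is a quadratic policy for which \eqref{eq:accuracy} holds whenever
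\[
N\ge\big(C_0\log(2T/\varepsilon)\big)^{2d}\,T/\varepsilon^2 .
\]
If $G_t(x,y)=g_t(y)$ with each $g_t$ log-concave, then $\psi_t$ can be taken to be a bounded Gaussian function of $y$ alone, and the exponent $2d$ can be replaced by $d$.
\end{thm}

\subsection{Approximate dynamic programming}

The method of \cite{HBDD} starts from $\psi\equiv1$ and repeatedly multiplies the policy by a correction $\phi$, computed by approximate dynamic programming (ADP). In its idealized form, with exact projections, the correction to $\psi\equiv1$ is as follows. Working backwards from $t=T$, one takes $\log\phi_t$ to be the orthogonal projection of
\[
\log G_t(x,y)+\log\int q_{t+1}(y,y')\phi_{t+1}(y,y')\,\dd y'
\]
onto the quadratic polynomials in $L^2(\nu_t)$, where $\nu_t\propto\alpha_{t-1}(x)q_t(x,y)$. The second term is absent at $t=T$.

\begin{prop}\label{prop:adp}
There is $c>0$ such that, for every even $T\ge4$, there is a scalar Feynman--Kac model with Gaussian autoregressive transitions and bounded positive potentials for which:
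\begin{enumerate}
\item the path law is that of a log-concave chain, and some quadratic policy satisfies the first bound of Theorem \ref{thm:exist};
\item idealized ADP over quadratic polynomials, started at $\psi\equiv1$, returns $\psi\equiv1$ at every iteration;
\item under $\psi\equiv1$, $\Pr\{Z^N>e^{-cT}Z\}\le3Ne^{-cT}$ for all $N$.
\end{enumerate}
\end{prop}

In this example the regression residuals have conditional mean zero, but their conditional variance depends on the state. Exponentiation turns this dependence into a drift that accumulates over time, and regression on the logarithmic scale does not detect it.

\section{Controlled sequential Monte Carlo}\label{sec:csmc}

\subsection{Guides}

At each time we shall learn only a rough location, scale and slope. For an invertible $2d\times2d$ matrix $S$ and $\ell\in\R^d$, put $\|\ell\|_S=|S^\top(\ell,0)|$.

\begin{defn}(Guide)\label{def:guide}
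Let $\kappa\ge1$. A \emph{$\kappa$-guide} for a chain is a sequence of triples $(m_t,S_t,\ell_t)_{t\in[1:T]}$, with $m_t\in\R^{2d}$, $S_t$ invertible and $\ell_t\in\R^d$, such that for each $t$:
\begin{itemize}
\item[\textbf{[G1]}] $\int|S_t^{-1}(z-m_t)|^2p_t(z)\,\dd z\le\kappa^2$;
\item[\textbf{[G2]}] some $\ell\in\R^d$ satisfies $\|\ell-\ell_t\|_{S_t}\le\kappa$ and $a_t(\ell)b_t(\ell)|\det S_t|\le\kappa Z$.
\end{itemize}
\end{defn}

A slope error of order one is too large for a wide Gaussian kernel, so we mix over a small grid of slopes, in the manner of defensive importance sampling \cite{OZ}. Given $\varepsilon\in(0,1)$, put $R=\kappa(1+\log(4T/\varepsilon))$. Let $\mathsf L_t$ be a grid of at most $(C\kappa R)^d$ slopes that is a $1/R$-net of the ball of radius $\kappa$ around $\ell_t$ in the norm $\|\cdot\|_{S_t}$. Define
\begin{equation}\label{eq:mixture}
K_{t,\ell}(x,y)=e^{\ell\cdot x}\,\mathcal N\big((x,y);m_t,R^2S_tS_t^\top\big),\qquad
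K_t=\sum_{\ell\in\mathsf L_t}\frac{K_{t,\ell}}{\gamma_{t-1}^N(\bar K_{t,\ell})}.
\end{equation}
Each component is normalized by the current particles. A poor slope therefore cannot take more than its share of the next generation.

\begin{prop}\label{prop:guide}
Given a $\kappa$-guide, Algorithm \ref{alg:smc} with the kernels \eqref{eq:mixture} and $N=\lceil C\kappa^{d+1}R^{3d}T/\varepsilon^2\rceil$ satisfies \eqref{eq:accuracy}. It takes at most $CTN\{(\kappa R)^d+\log N\}$ operations.
\end{prop}

\subsection{Policy refinement}

Put $\varepsilon_0=1/(1000\sqrt d)$. Call $(m,S)$ an \emph{accurate summary} of a law with mean $\mu$ and covariance $\Sigma$ if
\[
|m-\mu|_\Sigma\le\varepsilon_0,\qquad(1+\varepsilon_0)^{-1}\Sigma\preceq SS^\top\preceq(1+\varepsilon_0)\Sigma .
\]

\begin{prop}\label{prop:refine}
There are constants $\kappa_d\ge2d$ and $\delta_d\in(0,1)$, depending only on $d$, with the following property. Let $f$ and $f'$ be chains of length $T$ whose path laws satisfy $\mathrm{TV}(\PP,\PP')\le\delta_d$, and let $\eta\in(0,1/2)$. Given a $2\kappa_d$-guide for $f$, an algorithm using at most $CT^2\log^C(2T/\eta)$ operations returns, with probability at least $1-\eta$, a $\kappa_d$-guide for $f'$ and an accurate summary of the law of $(X_0,X_T)$ under $\PP'$.
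\end{prop}

We call this procedure \emph{refinement}. The constant of its output does not depend on that of its input, so errors do not accumulate along a sequence of chains. The same principle underlies the annealed weight updates in \cite{JSV}. The slope is estimated by minimizing an exponential moment of the particles, which is related to minimax tilting \cite{Botev}.

Refinement along a tempering path for the whole chain would typically need of order $\sqrt T$ steps, each costing $T^2$. We avoid this by doing most of the work on short blocks.

\subsection{Balancing and merging blocks}

Let $D=[-1,1]^d$. We make the following assumption, possibly after a known affine change of coordinates in $\R^d$.

\medskip\noindent\textbf{[A1]} We can evaluate convex functions $W_t:D^2\to\R$ that are $\Lambda$-Lipschitz in the supremum norm, for a known $\Lambda\ge2$, such that the path law of the chain $(e^{-W_t}\one_{D^2})_{t\in[1:T]}$ is within $\delta_d$ of $\PP$ in total variation.

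\medskip If the $f_t$ are positive, one can take $W_t=-\log f_t$ on a large enough cube. Hard constraints can be replaced by penalties. We subtract constants so that $W_t(0)=0$.

The algorithm maintains a partition $0=t_0<\dots<t_B=T$, an inverse temperature $\lambda\in[0,1]$, and tilts
\[
\theta_i=(-u_{i-1},u_i)\in\R^{2d},\quad i\in[1:B],\qquad u_0=u_B=0 .
\]
\emph{Block $i$} is the chain with factors $e^{-\lambda W_t}\one_{D^2}$ for $t\in[t_{i-1}+1:t_i]$, with the first factor multiplied by $e^{-u_{i-1}\cdot x}$ and the last by $e^{u_i\cdot y}$. For each block we store a guide and a summary $(\bar m_i,\bar S_i)$ of the joint law of its two endpoints.

\paragraph{Balancing.} We seek tilts for which a single sequence $z_{0:B}$ has $(z_{i-1},z_i)$ central for the endpoints of every block. Matching means through exponential tilts is the maximum entropy principle, used for volume estimation in \cite{BH}. The next lemma supplies either such a sequence or a direction in which to move the tilts.

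\begin{lem}\label{lem:lp}
Let $r_i(z)=\bar S_i^{-1}\{(z_{i-1},z_i)-\bar m_i\}$. In $CB\log^C(4B)$ operations one can compute $\rho\ge0$, a sequence $\hat z_{0:B}$ and vectors $v_i\in\R^{2d}$ such that
\[
\max_i|r_i(\hat z)|_\infty\le2\rho,\qquad\sum_i|v_i|_1\le1,\qquad\sum_iv_i\cdot r_i(z)=\rho\quad\text{for all }z .
\]
\end{lem}

Put $\rho_0=1/(50\sqrt d)$, and let $s>0$ be a small constant depending only on $d$. To \emph{balance}, apply Lemma \ref{lem:lp}. If $\rho\le\rho_0$, stop and keep $\hat z$. Otherwise replace each $\theta_i$ by $\theta_i+s\bar S_i^{-\top}v_i$, refine every block, and repeat. The identity in the lemma ensures that the new tilts again have the form $(-u_{i-1},u_i)$ with $u_0=u_B=0$.

\paragraph{Merging.} Consider balanced blocks $i$ and $i+1$, and put
\[
Q_j=\{x\in D:|x-\hat z_i|_\infty\le2(1-s)^j\}.
\]
Let $J$ be the least integer with $4(1-s)^J(\Lambda+|u_i|_1)\le\log2$. To \emph{merge} the two blocks:
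\begin{enumerate}
\item[(a)] In each block separately, restrict the shared endpoint to $Q_1,\dots,Q_J$ in turn, refining after each restriction.
\item[(b)] Concatenate the two chains and their guides.
\item[(c)] Relax the restriction to $Q_{J-1},\dots,Q_0=D$ in turn, refining after each relaxation.
\item[(d)] Delete the two cancelling factors $e^{\pm u_i\cdot x_{t_i}}$ and refine once more.
\end{enumerate}

\begin{algorithm}
\caption{Multilevel controlled sequential Monte Carlo}\label{alg:csmc}
\textbf{Input:} a chain $f$, and $(W_t)_{t\in[1:T]}$ and $\Lambda$ as in [A1].
\begin{enumerate}
\item Start with $B=T$, $\lambda=0$, $\theta=0$ and the guide $(0,I,0)$ on each block. Set $\lambda=\delta_d/(2\Lambda)$, refine every block, and balance.
\item While $\lambda<1$: multiply $\lambda$ and $\theta$ by $\min\{1+\delta_d/(2d),1/\lambda\}$, refine every block, and balance.
\item While $B>1$: merge blocks $1$ and $2$, blocks $3$ and $4$, and so on, leaving any odd last block as it is. Then balance.
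\item Refine from the single remaining block to the chain $f$.
\end{enumerate}
\textbf{Output:} a guide for $f$.
\end{algorithm}

\section{Analysis}\label{sec:analysis}

\subsection{Cost of learning}

\begin{thm}\label{thm:main}
Let $f$ be a log-concave chain satisfying [A1], and let $\eta\in(0,1/2)$. With probability at least $1-\eta$, Algorithm \ref{alg:csmc} returns a $\kappa_d$-guide for $f$ within
\[
CT^2\log^C(T\Lambda/\eta)
\]
operations. Given such a guide and any $\varepsilon\in(0,1/2)$, a run of Algorithm \ref{alg:smc} with the kernels \eqref{eq:mixture} takes
\[
CT^2\varepsilon^{-2}\log^C(2T/\varepsilon)
\]
operations. It returns $Z^N\ge0$ with $\E Z^N=Z$ and $\E|Z^N/Z-1|\le\varepsilon$, and a path whose law is within $2\varepsilon$ of $\PP$ in total variation. The constant $C$ depends only on $d$.
\end{thm}

If learning exceeds its budget or meets an undefined step, we stop it and return arbitrary triples. By \eqref{eq:unbiased}, $Z^N$ is unbiased even then. The estimate always concerns the exact chain $f$, since the approximation in [A1] is used only for learning.

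The exponent $2$ comes from a balance between levels. With $B$ blocks, a convex dual objective starts within $CB\log\Lambda$ of its infimum, and each balancing step lowers it by a constant. A step costs about $B(T/B)^2$. Every level therefore costs about $T^2$.

\subsection{Lower bound}

\begin{thm}\label{thm:lower}
For each $d$ there are constants $c,T_0,\Lambda_0$ such that the following holds for $T\ge T_0$ and $\varepsilon\in(0,1/2]$. Consider chains $f_t=e^{-W_t}\one_{D^2}$ with $W_t$ convex and $\Lambda_0$-Lipschitz. Any randomized algorithm that accesses such chains by evaluating factors, and estimates $Z$ within relative error $\varepsilon$ with probability at least $2/3$ on each of them, needs at least
\[
c\,T\,(T/\varepsilon^2)^{d/(d+2)}
\]
evaluations in the worst case.
\end{thm}

The proof hides many small bumps in the potentials. This is a classical device in numerical integration, used for log-concave densities in \cite{GLL}.

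\section{Applications}\label{sec:applications}

\subsection{State space models}

\begin{cor}\label{cor:ssm}
Let $X_0\sim\mathcal N(0,\Sigma_0)$ and $X_t\mid X_{t-1}\sim\mathcal N(A_tX_{t-1},\Sigma_t)$ in $\R^d$, with log-concave likelihoods $g_t$ for $t\in[0:T]$. Suppose that $\|A_t\|\le1$ and that, for a known $\Gamma\ge2$,
\[
\Gamma^{-1}I\preceq\Sigma_t\preceq\Gamma I,\qquad|\log g_t(x)|\le\Gamma(1+|x|^2).
\]
Then Theorem \ref{thm:main} applies with $\log\Lambda\le C\log(T\Gamma)$.
\end{cor}

The neuroscience model of \cite{HBDD} is a scalar autoregression with coefficient in $[0,1]$ and noise variance $\sigma^2$, observed through $M$ binomial trials with a logistic link. One can take $\Gamma=2M+\sigma^2+\sigma^{-2}$. For every data set, the cost is then nearly quadratic in $T$ and polylogarithmic in $M$, $\sigma$ and $1/\sigma$.

\subsection{Banded polytopes}

\begin{cor}\label{cor:volume}
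Let $\mathsf K\subset D^{T+1}$ be cut out by at most $n_0\ge1$ linear inequalities on each pair $(x_{t-1},x_t)$. Suppose that $\mathsf K$ contains a translate of $[-r,r]^{d(T+1)}$, for a known $r>0$. For $\varepsilon\in(0,1/2)$, its volume can be estimated within relative error $\varepsilon$, with probability at least $3/4$, in $Cn_0T^2\varepsilon^{-2}\log^C(2T/(r\varepsilon))$ real arithmetic operations.
\end{cor}

\appendix

\section{Proofs of Section \ref{sec:models}}

\begin{proof}[Proof of Proposition \ref{prop:error}]
Let $\varphi_A=\varphi\prod_t\one_{A_t}(x_{t-1},x_t)$ and $Y_t=\E[\gamma_T^N(\varphi_A)\mid\mathcal F_t]/Z$, so that $Y_0=\PP(\varphi_A)\le1$. By \eqref{eq:unbiased}, $Y_t=\gamma_t^N(h_t)/Z$, where
\[
h_t(x_{0:t})=\int\varphi_A\prod_{j>t}f_j\,\dd x_{t+1:T}\le\one_{A_t}(x_{t-1},x_t)\beta_t(x_t).
\]
Given $\mathcal F_{t-1}$, the variable $Y_t$ is therefore an average of $N$ independent variables in $[0,H_t]$ with mean $Y_{t-1}$. Its conditional variance is at most $H_tY_{t-1}/N$. The inequality $\log a\le a-1$ gives
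\[
\E[Y_t\log Y_t\mid\mathcal F_{t-1}]-Y_{t-1}\log Y_{t-1}\le\frac{\mathrm{Var}(Y_t\mid\mathcal F_{t-1})}{Y_{t-1}}\le\frac{H_t}N
\]
when $Y_{t-1}>0$, and the left side is zero otherwise. Thus $\E[Y_T\log(Y_T/Y_0)]\le HT/N$ if $Y_0>0$. Pinsker's inequality for the density $Y_T/Y_0$ yields
\[
\E|Y_T-Y_0|\le(2Y_0HT/N)^{1/2}\le\varepsilon/2,
\]
and this is trivial if $Y_0=0$. The nonnegative variable $\gamma_T^N(\varphi-\varphi_A)/Z$ has mean $\PP(\varphi-\varphi_A)\le\varepsilon/4$, so its mean absolute deviation is at most $\varepsilon/2$. This proves \eqref{eq:accuracy}.

The last claims follow by taking $\varphi=1$, and from $|\gamma_T^N(\varphi)/Z^N-\gamma_T^N(\varphi)/Z|\le|Z^N/Z-1|$. When $Z^N=0$ the right side is one, so the bound also covers an arbitrary output.
\end{proof}

\section{Proofs of Section \ref{sec:quadratic}}

\begin{proof}[Proof of Lemma \ref{lem:separation}]
The functions $U=-\log u$ and $V=-\log v$ are proper and convex. Their domains meet in a set of positive measure, so the interiors meet. The function $uv$ is bounded, being a multiple of a log-concave density. Fenchel's duality theorem \cite[Theorem 31.1]{Rock} gives $\inf(U+V)=\max_\ell\{-U^*(\ell)-V^*(-\ell)\}$, with the maximum attained. Exponentiating gives the claim.
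\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Let $\mu$ and $\Sigma$ be the mean and covariance of $p_t$, and put $R=1+\log(4T/\varepsilon)$. Let $\chi$ be the density of $\mathcal N(\mu,R^2\Sigma)$, and take
\[
K_t(x,y)=e^{\ell_t^\circ\cdot x}\chi(x,y),\qquad A_t=\{z:|z-\mu|_\Sigma\le R\sqrt{2d}\}.
\]
The policy $K_t/q_t$ is quadratic. By [F2], the complement of $A_t$ has probability at most $\varepsilon/(4T)$ under $p_t$. By \eqref{eq:unbiased},
\[
\E\zeta_t=\int\alpha_{t-1}K_t\le a_t(\ell_t^\circ),
\]
while $f_t\beta_t/K_t\le b_t(\ell_t^\circ)/\chi$. By \eqref{eq:separating} and [F3], Proposition \ref{prop:error} applies with
\[
\E H_t\le\frac{\sup p_t}{\inf_{A_t}\chi}\le C_1^{2d}(2\pi eR^2)^d .
\]

For the second claim, apply Lemma \ref{lem:separation} on $\R^d$ to $u(y)=\int\alpha_{t-1}(x)q_t(x,y)\,\dd x$ and $v=g_t\beta_t$. Their product is $Z$ times the density of $X_t$. Take $\psi_t(y)=e^{\ell\cdot y}\chi(y)$, with $\chi$ now built from the mean and covariance of $X_t$. Then $\E\zeta_t=\int u\psi_t$ and $f_t\beta_t/K_t=v/\psi_t$. The same calculation applies in dimension $d$.
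\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:adp}]
Let $T=2n$ and $\varrho=1-1/n$. The reference process is
\[
X_0\sim\mathcal N(0,1/(2n-1)),\qquad X_t=\varrho X_{t-1}+\xi_t/n,
\]
with independent standard Gaussian $\xi_t$. It is stationary. Put $h(\xi)=\sin\xi-\frac12e^{3/2}\sin2\xi$. This function is odd, and $\E[\xi\sin j\xi]=je^{-j^2/2}$. Hence $h$ is orthogonal to $1,\xi,\xi^2$ under the standard Gaussian law. For a small absolute constant $\tau>0$, let $a(x)=\tau+\tau^2\tanh x$. Writing $\xi=n(y-\varrho x)$, define
\[
G_t=1\quad(t\le n),\qquad G_t(x,y)=\exp\{a(x)h(\xi)\}\quad(t>n).
\]

\emph{Property 1.} Put $f_t=q_tG_t\,e^{n(y^2-x^2)/2}$. Multiply $f_1$ by $e^{nx^2/2}$ and $f_T$ by $e^{-ny^2/2}$, so that $\prod_tf_t=\prod_tq_tG_t$. We have
\[
\xi^2+n(x^2-y^2)=(1-1/n)(\xi-x)^2+x^2 .
\]
This form is positive definite in $(x,\xi)$, uniformly in $n\ge2$, while $a(x)h(\xi)$ has Hessian $O(\tau)$. The initial density times $e^{nx^2/2}$ is log-concave. So every $f_t$ is log-concave for small $\tau$.

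Let $K_t$ be the kernels given by Theorem \ref{thm:exist} for this chain. In the original representation, the kernels $K_1$ and $K_te^{nx^2/2}$ for $t\ge2$ produce the same particles and the same final weights. They come from a quadratic policy.

\emph{Property 2.} Under $\nu_t$, the variable $\xi$ is standard Gaussian given $x$. For fixed $x$, a quadratic polynomial in $(x,y)$ is quadratic in $\xi$. So $\log G_t$ is orthogonal to all quadratic polynomials, and backward induction gives $\phi_t=1$ for every $t$.

\emph{Property 3.} For $t\ge n$, let $V_t(x)$ be the logarithm of the reference expectation of $\prod_{j>t}G_j$ given $X_t=x$. Differentiating with the innovations held fixed gives
\begin{equation}\label{eq:drift}
V_t'(x)=\sum_{j>t}\varrho^{\,j-1-t}\,\E_\PP\big[a'(X_{j-1})h(\xi_j)\mid X_t=x\big].
\end{equation}
In particular $|V_t'|\le C\tau^2n$. For $j>n$, the law of $\xi_j$ under $\PP$, given $X_{j-1}=x$, has density proportional to
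\[
\exp\{-\xi^2/2+a(x)h(\xi)+V_j(\varrho x+\xi/n)-V_j(\varrho x)\}
=\exp\{-\xi^2/2+\tau h(\xi)+O(\tau^2(1+|\xi|))\},
\]
uniformly in $x$. Under this law, $h(\xi_j)$ has mean $\tau\E h^2+O(\tau^2)\ge c\tau$ for small $\tau$, and $|\xi_j|$ has mean at most $C$. Fix such a $\tau$.

For $|x|\le1$ it follows that $\E_\PP[|X_j|\mid X_n=x]\le1+C$ for all $j\ge n$. Markov's inequality then gives $\E_\PP[a'(X_j)\mid X_n=x]\ge c\tau^2$. Since $a'>0$ and $\varrho^n\ge1/4$, equation \eqref{eq:drift} yields $V_n'\ge c_1n$ on $[-1,1]$, for an absolute constant $c_1\in(0,1)$.

Under $\PP$, the density of $X_n$ is proportional to $\exp\{-(2n-1)x^2/2+V_n(x)\}$. With $r=c_1/12$, its logarithmic derivative is at least $c_1n/2$ on $[-r,3r]$. Translating by $2r$ shows that $\PP\{|X_n|\le r\}\le e^{-c_1rn}$.

Under $\psi\equiv1$ the particle weights are equal up to time $n$, so each particle at time $n$ has the stationary law. With probability at least $1-2Ne^{-r^2n/2}$, all of them lie in $[-r,r]$. On this event $Z^N$ equals $\gamma_T^N(\one\{|x_n|\le r\})$, a variable with mean at most $Ze^{-c_1rn}$. Markov's inequality completes the proof.
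\end{proof}

\section{Proofs of Section \ref{sec:csmc}}

\begin{proof}[Proof of Proposition \ref{prop:guide}]
Let $A_t=\{z:|S_t^{-1}(z-m_t)|\le R\}$. By [G1] and [F2], its complement has probability at most $\varepsilon/(4T)$. Take $\ell$ as in [G2] and $\ell'\in\mathsf L_t$ with $\|\ell'-\ell\|_{S_t}\le1/R$. Put $w=(\ell'-\ell,0)\cdot m_t$. The Gaussian moment generating function gives
\[
\E\gamma_{t-1}^N(\bar K_{t,\ell'})=\int\alpha_{t-1}K_{t,\ell'}\le a_t(\ell)e^{w+1/2}.
\]
On $A_t$ we have $|(\ell'-\ell)\cdot x-w|\le1$, so
\[
f_t\beta_t/K_{t,\ell'}\le b_t(\ell)\,e^{-w+3/2}(2\pi R^2)^d|\det S_t| .
\]
Moreover $\zeta_t=|\mathsf L_t|$ and $K_t\ge K_{t,\ell'}/\gamma_{t-1}^N(\bar K_{t,\ell'})$. By [G2], Proposition \ref{prop:error} applies with $H=e^2(2\pi R^2)^d\kappa\max_t|\mathsf L_t|$.

To draw a particle, choose a component uniformly, then an ancestor, then a Gaussian vector. This gives the stated cost.
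\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:refine}]
Write $\delta=\delta_d$. Primes denote quantities of the chain $f'$. We use independent runs of Algorithm \ref{alg:smc} for $f$, each satisfying \eqref{eq:accuracy} with $\varepsilon=\delta$ by Proposition \ref{prop:guide}. The argument uses no other information about the input guide. In particular, the constants in Steps 1--3 do not depend on $\kappa_d$.

\emph{Step 1: reweighting.} Let $\tilde\gamma_t$ be $\gamma_t^N$ multiplied by $\prod_{j\le t}f_j'/f_j$, with particles of weight zero discarded. These weights are computed along the genealogy at constant cost per particle. Let $w$ be the ratio of the densities of $\PP'$ and $\PP$, where the latter is positive. Then $\tilde\gamma_T(\varphi)/Z'=\gamma_T^N(\varphi w)/Z$.

Split $w=\min(w,1)+(w-1)_+$. For $0\le\varphi\le1$, property \eqref{eq:accuracy} applies to $\varphi\min(w,1)$, whose $\PP$-mean is within $\delta$ of $\PP'(\varphi)$. The second part contributes at most $\PP((w-1)_+)\le\delta$ in mean. Hence
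\begin{equation}\label{eq:reweighted}
\E|\tilde\gamma_T(\varphi)/Z'-\PP'(\varphi)|\le3\delta .
\end{equation}
As in Proposition \ref{prop:error}, each run yields a path whose law is within $6\delta$ of $\PP'$.

\emph{Step 2: moments.} Let $Y$ be one of the pairs $(X_{t-1},X_t)$ or $(X_0,X_T)$, and let $\Gamma=\E_{\PP'}[(1,Y)(1,Y)^\top]$. On positive definite matrices, use the metric given by the least $a$ such that $e^{-a}\Gamma_1\preceq\Gamma_2\preceq e^a\Gamma_1$. It is invariant under affine changes of $Y$, so we may suppose for the analysis that $\Gamma=I$.

Choose $a>0$, depending only on $d$, so that an empirical second moment matrix within distance $3a$ of $\Gamma$ gives an accurate summary. By [F2] and Chebyshev's inequality, a constant number $n_1$ of exact draws gives an estimate within distance $a$ with probability at least $0.95$. If $6\delta n_1\le0.05$, the same holds for our approximate draws with probability at least $0.9$.

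Repeat this $C\log(2T/\eta)$ times, and select an estimate that is within $2a$ of more than half of the estimates, as in \cite{HS}. By Hoeffding's inequality and a union bound, with probability at least $1-\eta/2$ this succeeds and is within $3a$ of $\Gamma$ for all $T+1$ pairs. We obtain the endpoint summary and accurate summaries $(m_t,S_t)$ of $p_t'$. Condition on them from now on.

\emph{Step 3: slopes.} For $t=1$ the separating slope is zero, and we set $\ell_1=0$. Fix $t\ge2$, and let $\ell^\circ$ be a separating slope for $f'$. By \eqref{eq:separating},
\[
\frac{p_t'(x,y)}{\sup p_t'}\le\frac{\alpha'_{t-1}(x)e^{\ell^\circ\cdot x}}{a'_t(\ell^\circ)}\le1 .
\]
If $x$ is central for $X_{t-1}$, then $(x,y)$ is central for the pair when $y$ is the linear regression of $X_t$ at $x$. So the middle term lies in $[c_*^2,1]$ at central $x$. The density $\alpha'_{t-1}\beta'_{t-1}/Z'$ also varies by a factor at most $c_*^{-2}$ there. Consequently
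\begin{equation}\label{eq:flat}
e^{\ell^\circ\cdot x}/\beta'_{t-1}(x)\text{ varies by a factor at most }c_*^{-4}\text{ over central }x .
\end{equation}

Let $\tilde m$ and $\tilde S\tilde S^\top$ be the $x$-blocks of $m_t$ and $S_tS_t^\top$. Put $\omega=\tilde S^{-1}(x-\tilde m)$ and $r=1/(20\sqrt d)$. Every point of $E=\{|\omega|_\infty\le r\}$ is central. For $\sigma\in\{-1,1\}^d$, let
\[
E_\sigma=\{x:\sigma_j\omega_j\in[r/2,r]\text{ for all }j\}.
\]
By [F1], $\PP'\{X_{t-1}\in E_\sigma\}\ge c$.

In a fresh run, \eqref{eq:unbiased} gives
\[
\E\tilde\gamma_{t-1}(\beta'_{t-1})\le Z',\qquad
\tilde\gamma_{t-1}(\beta'_{t-1}\one_{E_\sigma})\ge\E[\tilde\gamma_T(\one\{x_{t-1}\in E_\sigma\})\mid\mathcal F_{t-1}].
\]
These are inequalities because paths on which $f$ vanishes are lost. Apply Markov's inequality to the first relation. Apply \eqref{eq:reweighted}, conditional Jensen and Markov's inequality to the second. If $\delta$ is small enough, then with probability at least $0.9$,
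\[
\tilde\gamma_{t-1}(\beta'_{t-1})\le20Z',\qquad\tilde\gamma_{t-1}(\beta'_{t-1}\one_{E_\sigma})\ge cZ'\quad\text{for all }\sigma .
\]

Consider the computable function $\mathcal J(v)=\tilde\gamma_{t-1}(\one_Ee^{v\cdot\omega})$ on $\R^d$, and put $v^\circ=\tilde S^\top\ell^\circ$. On the event above, \eqref{eq:flat} shows that, for some $\mathcal J_0>0$ and all $v$,
\begin{equation}\label{eq:coercive}
c\,e^{r|v-v^\circ|/2}\le\mathcal J(v)/\mathcal J_0\le Ce^{|v-v^\circ|}.
\end{equation}
For the lower bound we restrict the sum to the set $E_\sigma$ whose signs are those of $v-v^\circ$.

The function $\mathcal J$ is a sum of at most $N$ exponentials. Minimizing its largest term is a linear program in $d+1$ variables, which takes $CN$ operations \cite{Megiddo}. The solution $v_1$ has $\mathcal J(v_1)\le N\mathcal J(v^\circ)$, so $|v_1-v^\circ|\le C\log(2N)$ by \eqref{eq:coercive}. Now minimize $\mathcal J$ over the points of $v_1+\mathbb Z^d$ within distance $C\log(2N)+\sqrt d$ of $v_1$. One of them is within $\sqrt d$ of $v^\circ$. By \eqref{eq:coercive}, the minimizer is within $C$ of $v^\circ$.

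Take the coordinatewise median $\hat v$ of the results of $C\log(2T/\eta)$ runs, and set $\ell_t=\tilde S^{-\top}\hat v$. With probability at least $1-\eta/2$, we have $\|\ell_t-\ell^\circ\|_{S_t}=|\hat v-v^\circ|\le C$ for all $t$.

\emph{Step 4: conclusion.} Accuracy of $(m_t,S_t)$ bounds the integral in [G1] by $C$. By \eqref{eq:separating} and [F1], $a'_t(\ell^\circ)b'_t(\ell^\circ)|\det S_t|\le CZ'$. We take $\kappa_d$ to be the maximum of $2d$ and these constants, including the bound on the slope error. The same $C\log(2T/\eta)$ runs serve every $t$, and each has $N\le CT\log^C(4T)$. This gives the stated cost.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lp}]
We eliminate variables along a binary tree, and sparsify after each elimination as in coreset constructions \cite{AHV}. Take a balanced binary tree of intervals with leaves $[i-1:i]$ and depth $h\le\lceil\log_2B\rceil$. Put $\iota=1/(2h+2)$. Each node $[a:b]$ stores a finite symmetric set $\mathcal G_{ab}$ of affine functions of $(z_a,z_b)$. A leaf stores the components of $\pm r_i$.

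Consider a node with children $[a:j]$ and $[j:b]$. Let $\Pi$ be the set of elements of $\mathrm{conv}(\mathcal G_{aj}\cup\mathcal G_{jb})$ that do not depend on $z_j$. It is a symmetric polytope of dimension at most $2d+1$. By linear programming duality,
\[
\min_{z_j}\max_{g\in\mathcal G_{aj}\cup\mathcal G_{jb}}g=\max_{g\in\Pi}g\qquad\text{at every }(z_a,z_b).
\]
Choose a maximal $\iota$-separated set of vertices of $\Pi$, in the norm with unit ball $\Pi$. Let $\mathcal G_{ab}$ be this set together with its negative. A volume comparison gives $|\mathcal G_{ab}|\le2(3/\iota)^{2d+1}$. Since $\Pi\subset\mathrm{conv}\,\mathcal G_{ab}+\iota\Pi$, we have $\max_{\mathcal G_{ab}}g\ge(1-\iota)\max_\Pi g$ pointwise. Store each element as a convex combination of the children's functions. The dimension is fixed, so exhaustive computation costs $C\iota^{-C}$ per node.

At the root, let $\rho=\min_{z_0,z_B}\max_{\mathcal G_{0B}}g\ge0$. By duality, the constant function $\rho$ is a convex combination of $\mathcal G_{0B}$. Passing its coefficients down the tree gives the vectors $v_i$. Choosing minimizers from the root downwards gives $\hat z$ with $\max_i|r_i(\hat z)|_\infty\le(1-\iota)^{-h}\rho\le2\rho$.
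\end{proof}

\section{Proofs of Section \ref{sec:analysis}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The statements about Algorithm \ref{alg:smc} follow from Propositions \ref{prop:error} and \ref{prop:guide}. For Algorithm \ref{alg:csmc}, we check that each refinement meets the hypotheses of Proposition \ref{prop:refine} when all earlier ones have succeeded, and we count the refinements.

Let $F_i:D^2\to(0,\infty)$ be the product of the untilted factors of block $i$, integrated over its interior states. The endpoints of the block have density proportional to $F_i(w)e^{\theta_i\cdot w}$. At most two factors involve the endpoints, so $\log F_i$ is $2\Lambda$-Lipschitz. Define
\[
\Phi(\theta)=\sum_i\log\int_{D^2}F_i(w)e^{\theta_i\cdot w}\dd w,\qquad
\Phi^\infty(\theta)=\sum_i\log\max_{w\in D^2}F_i(w)e^{\theta_i\cdot w},
\]
and $M=\max_z\sum_i\log F_i(z_{i-1},z_i)$. The form of the tilts means that
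\begin{equation}\label{eq:cancel}
\sum_i\theta_i\cdot(z_{i-1},z_i)=0\qquad\text{for all }z .
\end{equation}

\emph{Step 1: balancing lowers $\Phi$.} Suppose that $\rho>\rho_0$, and put $\Delta_i=\bar S_i^{-\top}v_i$. Let $\mu_i,\Sigma_i$ be the endpoint moments of block $i$, and let $\sigma_i^2=\Delta_i^\top\Sigma_i\Delta_i$. Accuracy of the summaries gives $\sigma_i\le2|v_i|_1$, so $\sum_i\sigma_i\le2$. Lemma \ref{lem:lp} at $z=0$ gives $\sum_i\Delta_i\cdot\bar m_i=-\rho$. Therefore
\[
\sum_i\Delta_i\cdot\mu_i\le-\rho_0+2\varepsilon_0\le-\rho_0/2 .
\]
Let $k_i=\log\E\exp\{s\Delta_i\cdot(Y_i-\mu_i)\}$, where $Y_i$ is the endpoint pair of block $i$. By [F2], $k_i\le Cs^2\sigma_i^2$ for $s\le1/4$. For small enough $s$,
\[
\Phi(\theta+s\Delta)-\Phi(\theta)=s\sum_i\Delta_i\cdot\mu_i+\sum_ik_i\le-s\rho_0/4 .
\]
The number $k_i$ is also the Kullback--Leibler divergence of the old path law of block $i$ from the new one. By Pinsker's inequality, these laws are within $\delta_d$ for small $s$. So the refinements are valid.

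\emph{Step 2: balanced tilts.} When balancing stops, $|r_i(\hat z)|\le2\rho_0\sqrt{2d}<0.06$. Hence $(\hat z_{i-1},\hat z_i)$ is central for the endpoints of block $i$. By [F1] and \eqref{eq:cancel},
\begin{equation}\label{eq:balanced}
\Phi^\infty(\theta)\le\sum_i\log F_i(\hat z_{i-1},\hat z_i)+CB\le M+CB .
\end{equation}
Since $|W_t|\le\Lambda$, we have $\Phi^\infty(\theta)\ge\sum_i|\theta_i|_1-T\Lambda$ and $M\le CT\Lambda$. Balanced tilts therefore satisfy
\begin{equation}\label{eq:tiltbound}
\sum_i|\theta_i|_1\le CT\Lambda .
\end{equation}

\emph{Step 3: the number of balancing steps.} Let $z^*$ attain $M$. For each $i$, choose a cube in $D$ of side $1/\Lambda$ that contains $z_i^*$. Restrict the integrals in $\Phi$ to products of these cubes. Use the Lipschitz bound for $\log F_i$, Jensen's inequality for the exponential, and \eqref{eq:cancel} at the centres of the cubes. This gives, for all tilts,
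\begin{equation}\label{eq:floor}
\Phi(\theta)\ge M-CB\log\Lambda .
\end{equation}
We claim that every balancing phase starts with $\Phi\le M+CB\log\Lambda$. There are three cases, in which primes denote the quantities after an update.

In step 1 of the algorithm, $\theta=0$, so $\Phi\le CT$. Also $M\ge0$ and $B=T$.

In step 2, the blocks have length one, and $(\lambda,\theta)$ is multiplied by some $a\in[1,2]$. Then $M'=aM$, and \eqref{eq:balanced} gives
\[
\Phi'(a\theta)\le a\Phi^\infty(\theta)+CB\le M'+CB .
\]

In step 3, the integral of a merged block is the integral over $D^3$ of the product of two tilted functions. Hence $\Phi'(\theta')\le\Phi^\infty(\theta)+CB\le M+CB$. Let $Z_W$ be the normalizing constant of the chain in [A1], which does not depend on the partition. Restricting to the cubes above gives $M\le\log Z_W+CB\log\Lambda$. Bounding an integral by its maximum gives $\log Z_W\le M'+CB$. Since $B\le2B'$, the claim follows.

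By Step 1 and \eqref{eq:floor}, every balancing phase has at most $CB\log\Lambda$ steps.

\emph{Step 4: initialization and tempering.} At $\lambda=0$ each block is uniform on $D^2$, and $(0,I,0)$ is a $\kappa_d$-guide for it. At $\lambda=\delta_d/(2\Lambda)$ the density is at least $e^{-\delta_d}$ times the uniform density, so the two laws are within $\delta_d$.

A tempering step replaces a log-concave density $p$ on $D^2$ by one proportional to $p^a$. Let $\bar p=p/\max p$, with its maximum at $w^*$. Log-concavity gives $\bar p(w^*+(w-w^*)/a)^a\ge\bar p(w)$, so $\int\bar p^a\ge a^{-2d}\int\bar p$. The new density is thus at most $a^{2d}p$. The total variation distance is at most $1-a^{-2d}\le2d(a-1)\le\delta_d$.

\emph{Step 5: merging.} Let $\pi_L$ and $\pi_R$ be the densities of the shared endpoint in the left and right blocks. Its density in the merged block is proportional to $\pi_L\pi_R$. The point $\hat z_i$ is central for both $\pi_L$ and $\pi_R$. So each $\pi\in\{\pi_L,\pi_R,\pi_L\pi_R\}$ satisfies $\pi(\hat z_i)\ge c_*^4\sup\pi$, and log-concavity gives
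\[
\pi(\hat z_i+(1-s)(x-\hat z_i))\ge c_*^{4s}\pi(x).
\]
For small enough $s$, it follows that
\[
\int_{Q_{j+1}}\pi\ge(1-s)^dc_*^{4s}\int_{Q_j}\pi\ge(1-\delta_d)\int_{Q_j}\pi .
\]
Consecutive path laws in (a) and (c) are therefore within $\delta_d$. Operation (d) does not change the path law. By \eqref{eq:tiltbound}, $J\le C\log(T\Lambda)$.

It remains to check (b). On $D$, the functions $\log\pi_L$ and $\log\pi_R$ are $(\Lambda+|u_i|_1)$-Lipschitz. Each density therefore varies by a factor at most $2$ on $Q_J$. Integrating out the restricted right block gives a function of the shared endpoint that vanishes outside $Q_J$ and takes values in some interval $[A,2A]$ on $Q_J$.

For $t$ in the left block, concatenation thus leaves $\alpha_{t-1}$ unchanged, multiplies $\beta_t$ by at most $2A$, and multiplies $Z$ by at least $A$. Both $p_t$ and $a_t(\ell)b_t(\ell)/Z$ increase by a factor at most $2$. The same holds in the right block, with the roles of $\alpha$ and $\beta$ exchanged. The concatenated guide is therefore a $2\kappa_d$-guide, as the next refinement requires.

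\emph{Step 6: total cost.} The final refinement is valid by [A1]. There are at most $C\log(T\Lambda)$ balancing phases, so the total number of refinements is at most $n_2=CT^2\log^2(T\Lambda)$. Run each with fresh randomness and failure probability $\eta/n_2$. Then all succeed with probability at least $1-\eta$.

Put $L=\log(T\Lambda/\eta)$. After $j$ rounds of merging, the blocks have length at most $2^j$, and $B=\lceil T/2^j\rceil\le3T/2^j$. The squared block lengths sum to at most $T2^j$. Refining all blocks and applying Lemma \ref{lem:lp} therefore costs at most $CT2^jL^C$. By Step 3, a balancing phase costs at most
\[
CB\log\Lambda\cdot T2^jL^C\le CT^2L^{C+1}.
\]
By Step 5, a round of merging obeys a bound of the same form. Summing over the phases completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $h\ge0$ be a nonzero smooth function, supported in $(0,1)^{2d}$, whose Hessian has norm at most $1$. For an integer $n\ge1$ and bits $\sigma_{t,j}\in\{0,1\}$, put
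\[
W_t(z)=|z|^2+n^{-2}\sum_{j\in[0:n-1]^{2d}}\sigma_{t,j}\,h(nz-j).
\]
These functions are convex, and they are bounded and Lipschitz on $D^2$ with constants depending only on $d$. Hence $\alpha_{t-1}$ and $\beta_t$ vary by bounded factors on $D$, and $p_t\ge c$ on $D^2$. Changing one bit from $0$ to $1$ therefore lowers $\log Z$ by at least $cn^{-2-2d}$, whatever the other bits are.

Draw the bits independently and uniformly. Suppose that the algorithm makes at most $Tn^{2d}/2$ evaluations. Each evaluation depends on at most one bit, which we reveal. Given the algorithm's randomness and the revealed bits, its output is fixed, and $k\ge Tn^{2d}/2$ bits remain independent and uniform.

The output is successful only if $\log Z$ lies in a fixed interval of length at most $3\varepsilon$. So the successful assignments contain no totally ordered subset of $\{0,1\}^k$ with more than $1+C\varepsilon n^{2+2d}$ elements. They are therefore a union of at most that many antichains. By Sperner's theorem each antichain has probability at most $k^{-1/2}$, as in \cite{Erdos}. The success probability is thus at most
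\[
(2/T)^{1/2}+C\varepsilon n^{2+d}T^{-1/2}.
\]
Take $n=\lfloor c(T/\varepsilon^2)^{1/(2d+4)}\rfloor$ with $c$ small, and then $T_0$ large. Then $n\ge1$ and the bound is below $2/3$. So more than $Tn^{2d}/2$ evaluations are needed.
\end{proof}

\section{Proofs of Section \ref{sec:applications}}

\begin{proof}[Proof of Corollary \ref{cor:ssm}]
Absorb $g_0$ into $f_1$. Under the prior, each $X_t$ is centred with covariance at most $vI$, where $v=(T+1)\Gamma$. Jensen's inequality gives $\log Z\ge-v(1+dv)$. Concavity and the bound on the unit ball give $\log g_t(x)\le3\Gamma(1+|x|)$. With $Y=\max_t|X_t|$,
\[
\PP\{Y>R\}\le e^{v(1+dv)}\,\E_{\rm prior}\big[e^{3v(1+Y)}\one\{Y>R\}\big].
\]
The prior probability of $\{Y>y\}$ is at most $2d(T+1)e^{-y^2/(2dv)}$. So the right side is at most $\delta_d$ for $R=Cv^2$.

The convex function $-\log f_t$ is bounded in absolute value by a polynomial in $T\Gamma$ on $[-2R,2R]^{2d}$. Its Lipschitz constant on $[-R,R]^{2d}$ is therefore also polynomially bounded. Dividing the states by $R$ gives [A1].
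\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:volume}]
Let $f_t$ be the indicator of the part of $D^2$ on which the constraints on $(x_{t-1},x_t)$ hold. Then $Z=\mathrm{vol}(\mathsf K)$. Write each constraint as $a\cdot z\le b$ with $|a|_1=1$. Let $W_t$ be $\Lambda$ times the largest violation $(a\cdot z-b)_+$ at time $t$. This function is convex and $\Lambda$-Lipschitz.

Let $x^\circ$ be the centre of the inscribed cube, and let $n=d(T+1)$. For $y>0$, a point of $D^{T+1}$ on the boundary of $x^\circ+(1+y)(\mathsf K-x^\circ)$ violates some constraint by at least $yr$. Hence, for $\Lambda=2n/(r\delta_d)$,
\[
\int_{D^{T+1}\setminus\mathsf K}e^{-\sum_tW_t}\le Z\int_0^\infty n(1+y)^{n-1}e^{-\Lambda ry}\,\dd y\le\frac{nZ}{\Lambda r-n}\le\delta_dZ .
\]
So [A1] holds. Apply Theorem \ref{thm:main} with $\eta=1/8$ and accuracy $\varepsilon/8$, and use Markov's inequality. Each evaluation costs $Cn_0$ arithmetic operations.
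\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AHV} P.~K. Agarwal, S.~Har-Peled and K.~R. Varadarajan. Approximating extent measures of points. \emph{J. ACM} 51, 2004.
\bibitem{BH} A.~Barvinok and J.~A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. \emph{Adv. Appl. Math.} 45, 2010.
\bibitem{Botev} Z.~I. Botev. The normal law under linear restrictions: simulation and estimation via minimax tilting. \emph{J. R. Stat. Soc. B} 79, 2017.
\bibitem{CDG} F.~C\'erou, P.~Del Moral and A.~Guyader. A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 47, 2011.
\bibitem{Chan} J.~C.~C. Chan. Exact rejection sampling for non-Gaussian state space models. arXiv:2608.21619, 2026.
\bibitem{DLY} S.~Dong, Y.~T. Lee and G.~Ye. A nearly-linear time algorithm for linear programs with small treewidth. \emph{STOC}, 2021.
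\bibitem{Erdos} P.~Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 1945.
\bibitem{Fradelizi} M.~Fradelizi. Sections of convex bodies through their centroid. \emph{Arch. Math.} 69, 1997.
\bibitem{GLL} R.~Ge, H.~Lee and J.~Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. \emph{STOC}, 2020.
\bibitem{Golowich} N.~Golowich, F.~Chen, D.~Rohatgi, R.~Singhal, C.~Domingo-Enrich, D.~J. Foster and A.~Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
\bibitem{GJL} P.~Guarniero, A.~M. Johansen and A.~Lee. The iterated auxiliary particle filter. \emph{J. Amer. Statist. Assoc.} 112, 2017.
\bibitem{HBDD} J.~Heng, A.~N. Bishop, G.~Deligiannidis and A.~Doucet. Controlled sequential Monte Carlo. \emph{Ann. Statist.} 48, 2020. arXiv:1708.08396.
\bibitem{HS} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17, 2016.
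\bibitem{JSV} M.~Jerrum, A.~Sinclair and E.~Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{J. ACM} 51, 2004.
\bibitem{KL} B.~Klartag and J.~Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.} 35, 2025.
\bibitem{KV} Y.~Kook and S.~S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. arXiv:2411.13462, 2024.
\bibitem{KSC} S.~J. Koopman, N.~Shephard and D.~Creal. Testing the assumptions behind importance sampling. \emph{J. Econometrics} 149, 2009.
\bibitem{LPST} Y.~P. Liu, R.~Peng, A.~Stepin and C.~Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.
\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.
\bibitem{Megiddo} N.~Megiddo. Linear programming in linear time when the dimension is fixed. \emph{J. ACM} 31, 1984.
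\bibitem{OZ} A.~Owen and Y.~Zhou. Safe and effective importance sampling. \emph{J. Amer. Statist. Assoc.} 95, 2000.
\bibitem{PCDK} S.~Procope-Mamert, N.~Chopin, M.~Delattre and G.~Kon Kam King. A forward-only scheme for online learning of proposal distributions in particle filters. arXiv:2601.16089, 2026.
\bibitem{RZ} J.-F. Richard and W.~Zhang. Efficient high-dimensional importance sampling. \emph{J. Econometrics} 141, 2007.
\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{SK} M.~Scharth and R.~Kohn. Particle efficient importance sampling. \emph{J. Econometrics} 190, 2016.
\bibitem{Whiteley} N.~Whiteley. Stability properties of some particle filters. \emph{Ann. Appl. Probab.} 23, 2013.
\bibitem{ZhuLu} Y.~Zhu and Y.~Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.
\end{thebibliography}

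\end{document}
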